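# Learning optimal regulators under denial-of-service and noise: Minimax rates and an internal model principle

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how fast the optimal output regulator of an unknown continuous-time linear system can be learned over a jammed sensor link. The plant has a scalar input and tracking error and nondegenerate Brownian noise. It lies in a known compact set of controllable plants with no pole or zero at the exosystem frequencies. The attacker watches the plant, alters no data, and obeys the usual denial-of-service (DoS) frequency and duration bounds, with parameters $(\eta,\tau_D)$ and $(\kappa,T)$, where $\eta>1$. Let $\delta$ be the latency of the link, let $\delta^*=\tau_D(1-1/T)$, and let $\beta^*$ be the supremum of the $\beta$ for which error $t^{-\beta}$ is attainable in time $t$. We prove that $\beta^*=1/2$ if $\delta=0$. If $0<\delta\le\frac12\min\{\kappa,\delta^*\}$ and $\nu=(\kappa+\eta\delta^*-2\delta)/(\delta^*-\delta)$ is not an integer, then $\beta^*=1/(2+\lfloor\nu\rfloor)$. If $\eta>2$ and $\kappa>\delta^*$, then $\beta^*>0$ exactly when $1/T+\delta/\tau_D<1$. For every $\delta>0$, a linear filter at the sensor restores the exponent $1/2$ for the steady-state input if and only if it contains an internal model of the exosystem.

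**Index Terms**—Learning-Based Control, Output Regulation, Denial-of-Service Attack, Minimax Rate, Internal Model Principle

## I. Introduction

A controller learned from online data depends on which data reach it. For linear systems with unknown dynamics, adaptive dynamic programming (ADP) recovers the optimal output regulator from state and input measurements [2]. On a network, these measurements can be blocked by a denial-of-service (DoS) attack. The standard model [4] limits the frequency and duration of the attack by two parameters $\tau_D$ and $T$, with offsets $\eta$ and $\kappa$. For a known plant sampled with period $h$, the best possible stability condition is $1/T+h/\tau_D<1$ [5]. The offsets do not enter it.

Learning under such attacks was studied in [3] and by Gao, Jiang and Chai [1], whose paper is our starting point. Their method discards the jammed intervals and runs policy iteration on the rest. Without noise this is sound, because every sample that arrives is genuine. With noise, an attacker who watches the plant can choose which realizations the learner sees. Genuine samples may then point to the wrong plant, and it is no longer clear that the regulator can be learned.

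Selective deletion is a classical concern in statistics [6]. For independent Gaussian samples, Ma et al. [7] show that it can slow mean estimation to a logarithmic rate. Diakonikolas et al. [8] determine its cost in linear regression under a total deletion budget. For linear dynamics, Plevrakis [9] obtains the rate $t^{-1/2}$, up to logarithms, when the censoring sets are revealed to the learner. Kim and Lavaei [10] treat attacks that inject signals.

These results do not settle the DoS problem. Here the deletion rule is unknown but causal, its budget binds on every time interval, and the state seen after a gap carries the noise that entered during the gap. We know of no earlier minimax rate in this setting.

### Contributions

All results are under Assumptions 1–4 below.

First, we find the exact exponent of the learning rate for latencies $\delta\le\frac12\min\{\kappa,\tau_D(1-1/T)\}$, apart from the finitely many positive latencies at which it jumps. It is $1/2$ at zero latency and at most $1/3$ at any positive latency, however rare and short the attacks are. Unlike the stability condition, it depends on $\eta$ and $\kappa$. The converse covers all learning methods, including ADP, and inputs of any size.

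Second, for $\eta>2$ and $\kappa>\tau_D(1-1/T)$, we show that a polynomial rate is possible exactly when $1/T+\delta/\tau_D<1$. Strictly above this threshold the worst-case error is at least of order $(\log t)^{-1/2}$, although the state can still be kept under control.

Third, we prove an internal model principle for learning. At positive latency, a linear filter at the sensor restores the exponent $1/2$ for the steady-state input if and only if it contains a copy of the exosystem driven by the regulated output. No processing at the controller can replace it.

### Structure

Section II sets up the regulation problem and the attack model. Section III gives a learning algorithm and a matching attack, and derives the three results. Section IV evaluates them for adaptive cruise control, and Section V concludes.

### Notations

We write $|\cdot|$ for the Euclidean norm, the induced norm, or Lebesgue measure, and $\sigma(\cdot)$ for the spectrum. For a real number, $a^+=\max\{a,0\}$. A signed measure $\mathsf m$ has positive and negative parts $\mathsf m^\pm$ and total variation norm $\|\mathsf m\|$. Running time is $s$ and the learning horizon is $t$. The letter $c$ denotes a large constant that may change from line to line and does not depend on $t$. All constants, $O_P$ bounds and limits are uniform over plants and attackers.

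## II. Problem Formulation and Preliminaries

This section adds process noise and link latency to the setting of [1].

### A. Linear Optimal Output Regulation

Consider the system
$$dx=(Ax+Bu+Dv)\,ds+G\,dw,\qquad x(0)=0,\tag{1}$$
$$e=Cx+Fv,\qquad \dot v=Sv,\tag{2}$$
with $x\in\mathbb R^n$, $v\in\mathbb R^q$ and scalar $u$ and $e$. Here $w$ is an $n$-dimensional Brownian motion for a filtration $(\mathcal F_s)$ satisfying the usual conditions. The quantities $C,F,G,S,v(0)$ are known. The matrix $\theta=[A\ B\ D]$ is unknown and lies in a known compact set $\Theta$ with nonempty interior. Every $\theta\in\Theta$ satisfies the following.

**Assumption 1.** $G$ is nonsingular and $(A,B)$ is controllable.

**Assumption 2.** $S$ is skew-symmetric and $(S,v(0))$ is controllable. Each $\lambda\in\sigma(S)$ satisfies $\lambda\notin\sigma(A)$ and $H(\lambda):=C(\lambda I-A)^{-1}B\ne0$.

Thus $v(s)=\sum_{\lambda\in\sigma(S)}\mathrm e^{\lambda s}v_\lambda$, where the eigenvectors $v_\lambda$ form a basis. The regulator equations
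$$XS=AX+BU+D,\qquad CX+F=0\tag{3}$$
have a unique solution. The steady-state input $Uv$ is determined by
$$H(\lambda)\,Uv_\lambda=-\big(F+C(\lambda I-A)^{-1}D\big)v_\lambda .\tag{4}$$

Fix $Q\succ0$ and a decay rate $\lambda^-\ge0$. Let $P^*\succ0$ solve
$$(A+\lambda^-I)^TP^*+P^*(A+\lambda^-I)+Q-P^*BB^TP^*=0,$$
and put $K^*=B^TP^*$ and $L^*=K^*X+U$. The policy sought in [1] applies $-K^*x+L^*v$ when the link works and $Uv$ when it is jammed. The object to be learned is therefore $R(\theta)=[K^*\ L^*\ U]$. It is smooth near $\Theta$, hence Lipschitz on $\Theta$.

### B. DoS Attack Model and Learning Exponent

A DoS signal is a set $\Pi_D=\bigcup_l[h_l,h_l+\tau_l)$ with $\tau_l>0$ and $h_l+\tau_l<h_{l+1}$. Each of these intervals is an *attack*. Let $n(t_a,t_b)$ count the $h_l$ in $[t_a,t_b]$. As in [1], [4], fix $\eta>1$, $\tau_D>0$, $\kappa>0$ and $T>1$, and require the following for all $t_b>t_a\ge0$.

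**Assumption 3** (DoS Frequency). $n(t_a,t_b)\le\eta+(t_b-t_a)/\tau_D$.

**Assumption 4** (DoS Duration). $|\Pi_D\cap[t_a,t_b]|\le\kappa+(t_b-t_a)/T$.

The link has latency $\delta\ge0$. The sample $x(s)$ reaches the controller at time $s+\delta$, unless $s\in\Pi_D$.

An *attacker* is a random DoS signal that always satisfies Assumptions 3–4 and has $\{s\in\Pi_D\}\in\mathcal F_{s+\delta}$. It is causal: it watches the plant and decides on each sample when that sample is due. It may randomize and may know $\theta$.

A *learner* knows $t$, $\delta$ and the DoS parameters. It chooses $u$ from the data received so far and private randomness, and outputs an estimate $\hat R$ at time $t$. We require only that $u$ be locally integrable and that the closed loop have a unique strong solution.

**Definition 1.** The *learning exponent* $\beta^*$ is the supremum of the $\beta>0$ for which there are learners, one for each horizon, with
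$$\lim_{t\to\infty}\ \sup_{\theta\in\Theta,\ \text{attackers}}\ \mathbb P\big(|\hat R-R(\theta)|>t^{-\beta}\big)=0 .$$
It is zero if there is no such $\beta$.

We use the abbreviations
$$\rho=1-\frac1T,\qquad\delta^*=\rho\tau_D,\qquad\nu=\frac{\kappa+\eta\delta^*-2\delta}{\delta^*-\delta}.\tag{5}$$
Each attack lasts at most $\kappa/\rho$. The inequality $\delta<\delta^*$ is the same as $1/T+\delta/\tau_D<1$.

## III. Main Results

We first design a learner and then an attacker. Their performances meet in Theorem 3, and Theorem 4 identifies the sensor filters that remove the loss.

### A. Learning-based Regulator Design Under DoS

The learner uses windows that begin at stopping times. If few windows of a given kind are jammed, little bias enters. If many are jammed, the learner looks just after those attacks, where the attacker has less budget left.

Let $0\le\delta<\delta^*$, $2\delta\le\kappa$ and $N=\lfloor\nu\rfloor\ge1$. Fix $\ell>0$ so small that
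$$\kappa+\eta\delta^*-2\delta<(N+1)(\delta^*-\delta-\ell).$$
Let $r$ be the first unjammed instant at or after a given deterministic time, and put $s_1=r+\delta$. The *level-$j$ window* is $W_j=[s_j,s_j+\ell]$. If it is disjoint from $\Pi_D$, we call it *clean* and stop. Otherwise it is *hit*. In that case, let $[a_j,b_j)$ be the first attack that meets it, and place the next window at
$$s_{j+1}=\min\{b_j+\delta,\ a_1+\Lambda_j\},\qquad \Lambda_j=\frac{\kappa+(j-1)(\delta+\ell)}{\rho}.\tag{6}$$
The counting in the next proof is in the spirit of [5, Lemma 1].

**Lemma 1.** At most $N$ windows are hit. Each $s_j$, set to $\infty$ if $W_j$ is not placed, is a stopping time.

*Proof.* We show by induction that $b_j\le a_1+\Lambda_j$. If this holds for all $i<j$, then $b_i\le s_{i+1}\le b_i+\delta$ for those $i$. Hence the attacks $[a_i,b_i)$, $i\le j$, are distinct, and $a_{i+1}-b_i\le\delta+\ell$. At most $(j-1)(\delta+\ell)$ of $[a_1,b_j]$ is unjammed, so Assumption 4 gives the claim.

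If $W_j$ is hit and $j\ge2$, then $a_j\le a_1+\Lambda_{j-1}+\ell$. Assumption 3 gives
$$j\delta^*\le\eta\delta^*+\kappa+(j-2)(\delta+\ell)+\rho\ell .$$
Thus $j(\delta^*-\delta-\ell)\le\kappa+\eta\delta^*-2\delta$, and $j\le N$.

The set $\Pi_D\cap[0,s-\delta]$ is known at time $s$, so $s_1$ is a stopping time. A hit on $W_j$ becomes known at time $k_j=\max\{a_j,s_j\}+\delta$. By (6), it suffices to check that $k_j\le s_{j+1}$. Clearly $k_j\le b_j+\delta$. Since $a_1>r$, we have $k_1\le a_1+2\delta\le a_1+\Lambda_1$. For $j\ge2$,
$$k_j\le s_j+\ell+\delta\le a_1+\Lambda_{j-1}+\ell+\delta\le a_1+\Lambda_j .\qquad\blacksquare$$

The state must be kept under control while data are collected. We use a predictor, as in [5]. The following scheme works for every $\delta\ge0$.

Cut time into cycles $[iT_c,(i+1)T_c)$, where $T_c\ge(\kappa+1)/\rho+\delta+1$. Let $r_i$ be the first unjammed instant of cycle $i$. In cycle 0, apply the step $u=\log t$ and fit a rough model $(\hat A,\hat B)$. In later cycles, choose a reference $(\bar x,\bar u)$, put $y=x-\bar x$, and apply $u=\bar u+u_c$. The correction $u_c$ vanishes outside the last time unit of each cycle. There it is the minimum-energy input that would take the model $(\hat A,\hat B)$ from $y(r_i)$ at time $r_i$ to zero at the end of the cycle.

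Put $\varpi_i=1+\sup|w(s)-w(iT_c)|$, with the supremum taken over cycle $i$. These variables are identically distributed and have all moments.

**Lemma 2.** The rough model can be chosen among the pairs occurring in $\Theta$ so that the event
$$\mathcal E=\big\{|[\hat A\ \hat B]-[A\ B]|\le(\log t)^{-1/2},\ |x(T_c)|\le\log^2t\big\}\in\mathcal F_{T_c}$$
has probability tending to one. Suppose that $|A\bar x+B\bar u-\dot{\bar x}|\le c$ on $\mathcal E$ from cycle $i_0\ge1$ onward. Then on $\mathcal E$, for large $t$ and $i\ge i_0$,
$$\sup_{\text{cycle }i}(|y|+|u_c|)\le c\,2^{i_0-i}|y(i_0T_c)|+c\sum_{k=i_0}^i2^{k-i}\varpi_k .\tag{7}$$

*Proof.* By Assumptions 3–4, $[0,(\kappa+1)/\rho]$ contains an unjammed interval $[s_0,s_0+\ell_0]$ of a fixed length $\ell_0>0$. On it,
$$x(s)-x(s_0)=[A\ B]\int_{s_0}^s\begin{bmatrix}x\\u\end{bmatrix}+O(\varpi_0).$$
Moreover, $(x,u)/\log t=(x^0,1)+O(\varpi_0/\log t)$, where $x^0$ is the unit step response of $(A,B)$.

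The components of $(x^0,1)$ are linearly independent on every interval. Indeed, a linear relation extends to all times by analyticity, and its derivatives at $0$ contradict controllability. By compactness, the integrated components have a Gram matrix that is positive definite uniformly in $\theta$ and $s_0$. Least squares on this interval therefore has error $O_P(1/\log t)$, and passing to a nearest admissible pair at most doubles it. Also $|x(T_c)|\le c(\log t+\varpi_0)$. This proves the first claim.

Integration by parts bounds the effect of the noise over any part of cycle $i$ by $c\varpi_i$. The left side of (7) is thus at most $c(|y(iT_c)|+\varpi_i)$. The correction is exact for the rough model, so on $\mathcal E$,
$$|y((i+1)T_c)|\le c(\log t)^{-1/2}|y(r_i)|+c\varpi_i\le\tfrac12|y(iT_c)|+c\varpi_i .$$
Iterating gives (7). ∎

Now enlarge $T_c$ so that all windows started from $r_i$ are received before the last time unit of cycle $i$. Write $\phi=[x^T\ u\ v^T]^T$.

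**Algorithm 1** (Multilevel Resilient Learning)

1. Run cycle 0. Then use $\bar x=0$ and $\bar u=\sin\omega s$, where $\omega>0$ and $\mathrm i\omega\notin\sigma(S)$.
2. In each complete cycle $i\ge1$, place the windows (6), starting from $r=r_i$. Let $n_j$ be the total number of level-$j$ windows, so that $n_{N+2}=0$.
3. Set $p=t^{-1/(N+2)}$ and select the least $j$ with $n_{j+1}\le p\,n_j$.
4. Summing over the clean level-$j$ windows, compute
$$\hat\theta=\Big(\sum_W\int_Wdx\,\phi^T\Big)\Big(\sum_W\int_W\phi\phi^Tds\Big)^{-1}.\tag{8}$$
5. Return the value of $R$ at a point of $\Theta$ nearest to $\hat\theta$.

**Remark 1.** The Itô integrals in (8) are almost sure limits of dyadic Riemann sums, so they are functions of the received data. The input does not depend on the windows, so Steps 2–5 can be run offline.

**Theorem 1.** Under Assumptions 1–4, let $0\le\delta<\delta^*$ and $2\delta\le\kappa$. Then $\beta^*\ge1/(2+\lfloor\nu\rfloor)$. If $\delta=0$, then $\beta^*\ge1/2$.

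*Proof.* Work on $\mathcal E$ and fix a small $\gamma>0$. For a window $W=[s,s+\ell]$, clean or not, put
$$\Gamma_W=\int_W\phi\phi^T,\qquad\bar\Gamma_W=\mathbb E[\Gamma_W\mid\mathcal F_s],\qquad M_W=G\int_Wdw\,\phi^T .$$
Then $\hat\theta-\theta=(\sum M_W)(\sum\Gamma_W)^{-1}$, with the sums as in (8).

*Excitation.* On $W$ the input is the sinusoid. Given $\mathcal F_s$, the state on $W$ is Gaussian, its mean is bounded by $c(1+|x(s)|)$, and its integrated covariance is at least $c^{-1}I$. By Assumption 2 and the choice of $\omega$, the Gram matrix of $(u,v)$ on $W$ is also at least $c^{-1}I$. Split a unit vector $z=(z_1,z_2)$ according to $x$ and $(u,v)$. Then
$$z^T\bar\Gamma_Wz\ge c^{-1}|z_1|^2+\Big[\big(c^{-1}|z_2|-c(1+|x(s)|)|z_1|\big)^+\Big]^2\ge\frac{1}{c(1+|x(s)|^2)}.\tag{9}$$

*Concentration.* By (7) and the Burkholder–Davis–Gundy inequality [12], the variables $x(s)$, $M_W$ and $\Gamma_W$ of a given cycle and level have $L^m$ norms bounded by powers of $\log t$, for each $m\ge2$.

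List the windows of one level in time order. They are disjoint and, by Lemma 1, begin at stopping times. Hence $M_W$ and $\Gamma_W-\bar\Gamma_W$, padded with zeros, are martingale difference sequences. Summing $m$-th moments over all cycles bounds the $L^m$ norm of each term by $c_mt^{2/m}$. By Burkholder's inequality, the sum of the first $k$ terms has $L^m$ norm at most $c_m\sqrt k\,t^{2/m}$.

Take $m>3/\gamma$, apply Markov's inequality, and sum over $k\le t$ and over the levels. With probability tending to one, every level $j$ satisfies
$$\Big|\sum_{\text{level }j}M_W\Big|\le t^\gamma\sqrt{n_j},\qquad\Big|\sum_{\text{level }j}(\Gamma_W-\bar\Gamma_W)\Big|\le t^\gamma\sqrt{n_j},\tag{10}$$
and every window has $|M_W|,|\Gamma_W|,|x(s)|^2\le t^\gamma$.

*The selected level.* It has $n_j\ge p^Nn_1\ge p^{-2}/c$, and at most $pn_j$ of its windows are hit. Removing these from (10) and using (9), we obtain
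$$\Big|\sum_{\text{clean}}M_W\Big|\le c\,t^\gamma pn_j,\qquad\sum_{\text{clean}}\Gamma_W\succeq n_j\big(c^{-1}t^{-\gamma}-c\,t^\gamma p\big)I .$$
Hence $|\hat\theta-\theta|\le c\,t^{2\gamma}p$ for large $t$. Since $\gamma$ is arbitrarily small and $R$ is Lipschitz, the first claim follows.

If $\delta=0$, use $p=t^{-3\gamma}$ and also include in (8) the initial unjammed part of each hit window of the selected level. These parts end at stopping times, so the first bound of (10) holds for exactly the data used. The Gram matrix only increases. The error is at most $c\,t^{2\gamma}n_j^{-1/2}$, where $n_j\ge t^{1-3N\gamma}/c$. Let $\gamma\to0$. ∎

### B. Attack Design

We construct an attacker that makes the data look like those of a different plant under random outages that are independent of the noise. Disguising one Gaussian law as another by rejection sampling is known for independent samples [7]. Here the disguise must also be causal, respect the dynamics, and obey Assumptions 3–4 on every interval.

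We first design the outages. Let $0<\Delta\le\delta^*$ with $\Delta<\delta$, and let $N\in\{1,2,\dots,\infty\}$ satisfy
$$\begin{gathered}\kappa_1:=\kappa-\Delta>0,\qquad\kappa_2:=(\eta-1)\delta^*-(2\Delta-\delta^*)^+>0,\\(N-1)(\delta^*-\Delta)<\kappa_1+\kappa_2,\end{gathered}\tag{11}$$
where $\infty\cdot0=0$. For a large integer $d$, put $\alpha=\Delta/(d-2)$ and $I_k=[(k-1)\alpha,(k+1)\alpha)$. Let $\xi_0,\xi_1,\dots$ be independent Bernoulli coins with mean $p\in(0,1/(2d)]$, and let $\mathcal H_k$ be generated by $\xi_0,\dots,\xi_k$. Constants may depend on $d$ but not on $p$.

**Lemma 3.** For all large $d$, the coins determine a DoS signal and a set of *active* indices $k\ge d$ with the following properties.

1. Assumptions 3–4 hold for every coin sequence, and $\Pi_D\cap[0,(k+1)\alpha)$ is $\mathcal H_k$-measurable.
2. The event that $k$ is active lies in $\mathcal H_{k-d}$. On it, $\mathbb P(I_k\subset\Pi_D\mid\mathcal H_{k-d})\ge p/2$.
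3. Each $k\ge d$ is inactive with probability at most $cp^N$.

*Proof.* Put $b=\Delta/(T-1)$. Define $\mu_1,\mu_2\ge0$ by $\rho\mu_i=(\delta^*-\Delta)\kappa_i/(\kappa_1+\kappa_2)$. Then
$$b+\Delta=\Delta/\rho,\qquad b+\Delta+\mu_1+\mu_2=\tau_D,\qquad(N-1)\rho\mu_i<\kappa_i .$$
Take $d$ so large that $2\alpha\le b$.

*The schedule.* A coin $\xi_j=1$ issues a *request* at time $j\alpha$. Its *target* is $I_{j+d-1}$, which begins $\Delta$ later. A *burst* begins with a request and ends when a time $T_r$ has passed since its latest request. Here $T_r$ is a multiple of $\alpha$ exceeding $\Delta+\kappa/\rho+\max\{\eta\tau_D,\kappa T\}$. After the $N$-th request of a burst, coins are ignored until the burst ends. The index $k\ge d$ is active if coin $k-d+1$ is not ignored.

A counter $\zeta$ starts each burst at $0$ and decreases at unit rate while jamming is on. At each multiple of $\alpha$, apply these rules in order.

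- Switch jamming off if it is on, $\zeta\le0$, and either a request arrives now or the current target is over.
- If a request arrives, its target replaces the current one. Add $\mu_1$ to $\zeta$, unless it is the $N$-th request of the burst.
- If jamming is off and the current target begins now, switch it on and add $b$ to $\zeta$.

A target is covered if the next $d-1$ coins are zero. Since $p(1-p)^{d-1}\ge p/2$, property 2 holds. A coin is ignored only if $N$ of the preceding $NT_r/\alpha$ coins equal one, which gives property 3. The measurability in property 1 is clear. It remains to verify Assumptions 3–4.

*One burst.* Number its attacks $l=1,2,\dots$. Each is triggered by a request that arrives no earlier than the end of the previous attack. There are thus at most $N$ attacks, separated by gaps of at least $\Delta$. Let $\zeta_l\le0$ be the counter when attack $l$ is switched off, and let $\zeta_0=0$. Then
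$$\tau_l=\zeta_{l-1}-\zeta_l+b+k_l\mu_1,$$
where $k_l$ counts the additions of $\mu_1$ between the two switch-offs. We have $\sum_lk_l\le N-1$, and $k_l\ge1$ except possibly for the last attack. We claim that
$$\zeta_l\ge-(\Delta-\mu_1)^+-2\alpha,\tag{12}$$
except that the last attack may satisfy only $\zeta_l\ge-\Delta-2\alpha$.

If attack $l$ outlasts its final target, then $\zeta_l>-\alpha$. Suppose it does not. If no request arrives during it, then $\zeta_l\ge\zeta_{l-1}+b-2\alpha\ge\zeta_{l-1}$. Otherwise the last such request found $\zeta>0$, so $\zeta_l\ge\mu_1-\Delta-2\alpha$. The term $\mu_1$ is absent if that was the $N$-th request, but then no attack follows. The claim follows by induction.

For $i\le j$ and small $\alpha$,
$$\rho\sum_{l=i}^j\tau_l\le\rho\big(\Delta+2\alpha+(j-i+1)b+(N-1)\mu_1\big)\le\kappa+\frac{(j-i)\Delta}{T}.$$
The unjammed time between these attacks is at least $(j-i)\Delta$, so Assumption 4 holds for the burst.

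For $i<j$, we have $h_j-h_i\ge\zeta_{i-1}+(j-i)(\tau_D-\mu_2)$. Assumption 3 therefore holds if
$$(j-i)\mu_2-\zeta_{i-1}\le(\eta-1)\tau_D .$$
Either $i=1$ and $\zeta_{i-1}=0$, or $j-i\le N-2$. By (12), in both cases the left side is at most
$$(N-1)\mu_2+(\Delta-\mu_1-\mu_2)^++2\alpha .$$
Now $\rho(\Delta-\mu_1-\mu_2)\le2\Delta-\delta^*$ and $(N-1)\rho\mu_2<\kappa_2$. The required inequality follows for small $\alpha$.

*Several bursts.* Attacks of different bursts are at least $\max\{\eta\tau_D,\kappa T\}$ apart. When the bounds for the separate bursts are added, each such gap absorbs one extra $\eta$ or $\kappa$. ∎

Fix $d$ as in Lemma 3, with $\Delta+2\alpha\le\delta$. Let $(\mathcal A,\mathcal G)$ be controllable, and let $Z[w]$ be the pathwise solution of $dz=\mathcal Az\,ds+\mathcal G\,dw$, $z(0)=0$. The *record* consists of $\Pi_D\cap[0,t]$ and the solution restricted to $[0,t]\setminus\Pi_D$. We write $\int f$ for the path $s\mapsto\int_0^sf$.

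**Lemma 4.** Let $f$ be bounded, and suppose that $\dot z=\mathcal Az+\mathcal Gf$ has a bounded solution $\bar z$ on $[0,\infty)$. For $0<\epsilon\le p$ and $t\ge1$, there is an attacker that uses only $w$ and private randomness and has the following property. The record of $Z[w]$ under this attacker, and the record of $Z[w+\epsilon\int f]$ under the signal of Lemma 3 drawn independently of $w$, differ in total variation by at most
$$c\,t\exp\Big(-\frac{p^2}{c\epsilon^2}\Big)+c\,\epsilon\sqrt{1+tp^N},\tag{13}$$
where $c$ does not depend on $\epsilon$.

*Proof. Step 1: local pieces.* For $k\ge1$, let $f_k$ be the minimum-energy input on $[(k-1)\alpha,k\alpha)$ that steers $0$ to $\bar z(k\alpha)$. Define $g_k$ to equal $f_k$ on that interval, $f-f_{k+1}$ on $[k\alpha,(k+1)\alpha)$, and zero elsewhere. The $g_k$ are uniformly bounded, and $\sum_kg_k=f$ on $[\alpha,\infty)$. The response $Z[\int g_k]$ vanishes outside $I_k$. Thus adding a multiple of $\int g_k$ to the noise does not change the record when $I_k$ is jammed.

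*Step 2: interpolating measures.* Put $K=\lceil t/\alpha\rceil+1$, and call all indices below $d$ or above $K$ inactive. Given the coins, let $\mathsf P_i$ be the law of Brownian motion with drift $\epsilon\sum g_j$, summed over the active $j\le i$. This law is $\mathcal H_{i-d}$-measurable. Put
$$J_i=\frac{\mathbf 1\{I_i\subset\Pi_D\}}{\mathbb P(I_i\subset\Pi_D\mid\mathcal H_{i-d})}$$
for active $i$, and $J_i=1$ otherwise. Then $J_i$ is $\mathcal H_i$-measurable, $0\le J_i\le2/p$, and $\mathbb E[J_i\mid\mathcal H_{i-d}]=1$. Define the signed measures
$$\begin{aligned}\mathsf Q_k&=\mathsf P_k+\sum_{i=k+1}^{k+d-1}\big(1-\mathbb E[J_i\mid\mathcal H_k]\big)(\mathsf P_i-\mathsf P_{i-1}),\\\tilde{\mathsf Q}_k&=\mathsf P_{k-1}+\sum_{i=k}^{k+d-1}\big(1-\mathbb E[J_i\mid\mathcal H_k]\big)(\mathsf P_i-\mathsf P_{i-1}).\end{aligned}\tag{14}$$
Then $\mathsf Q_0$ is Wiener measure and $\mathsf Q_K=\mathsf P_K$. Every $\mathsf P_i$ in (14) is $\mathcal H_{k-1}$-measurable, so
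$$\mathbb E[\tilde{\mathsf Q}_k\mid\mathcal H_{k-1}]=\mathsf Q_{k-1},\qquad\mathsf Q_k-\tilde{\mathsf Q}_k=J_k(\mathsf P_k-\mathsf P_{k-1}).\tag{15}$$

These measures are almost positive. By the Cameron–Martin formula [12], for $k\le i<k+d$,
$$\frac{d\mathsf P_i}{d\mathsf P_{k-1}}=\exp\big(\epsilon Y_i-\tfrac12\epsilon^2\operatorname{Var}Y_i\big),$$
where $Y_i$ is centered Gaussian under $\mathsf P_{k-1}$ with variance at most $c$. The densities of $\mathsf Q_k$ and $\tilde{\mathsf Q}_k$ relative to $\mathsf P_{k-1}$ differ from $1$ by at most $(c/p)\max_i|d\mathsf P_i/d\mathsf P_{k-1}-1|$. Their $L^2$ norms are therefore at most $c$. For small $\epsilon/p$, they can be negative only if some $|Y_i|\ge p/(c\epsilon)$. The Cauchy–Schwarz inequality gives
$$\|\mathsf Q_k^-\|+\|\tilde{\mathsf Q}_k^-\|\le c\exp\big(-p^2/(c\epsilon^2)\big).$$
After enlarging $c$, this holds for all $\epsilon\le p$.

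*Step 3: the attacker.* Let $\mathsf m_k$ and $\tilde{\mathsf m}_k$ be the signed measures on pairs consisting of coins $(\xi_0,\dots,\xi_k)$ and a path, under which the coins have their Bernoulli law and the path has conditional measure $\mathsf Q_k$ or $\tilde{\mathsf Q}_k$, respectively.

The attacker keeps a private path $\hat w$, initially equal to $w$, and draws $\xi_0$. For $k=1,\dots,K$, it makes two moves.

- It draws $\xi_k$ from its conditional law under $\tilde{\mathsf m}_k^+$, given the earlier coins and $\hat w$.
- If $k$ is active and $I_k\subset\Pi_D$, it redraws $\hat w$ along the line $\hat w+\mathbb R\int g_k$. It uses the conditional law under $\mathsf m_k^+$, given the coins and this line.

Where a normalizing constant vanishes, it sets $\xi_k=0$ or leaves $\hat w$ unchanged, respectively. Coins after $K$ are zero. It jams according to Lemma 3, so Assumptions 3–4 always hold.

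We check causality. Relative to Wiener measure, the measures (14) have densities that depend on the path only through $\int g_i^Td\hat w$, $i<k+d$. Under Wiener measure, the coordinate $\int g_k^Td\hat w$ is Gaussian and independent of the line. Hence both moves use only these integrals. They are known at time $(k+d)\alpha\le k\alpha+\delta$, and $\xi_k$ does not affect $\Pi_D$ before $k\alpha$.

Next we identify the law that the moves produce. Let $\mathsf m'$ be the image of a signed measure $\mathsf m$ under some map, and let the kernel $\mathcal K$ be the conditional law of $\mathsf m^+$ given that map. Since $\mathcal K$ sends the image of $\mathsf m^+$ to $\mathsf m^+$,
$$\|\mathsf m'\mathcal K-\mathsf m\|\le2\|\mathsf m^-\|.$$
By the first identity in (15), forgetting $\xi_k$ maps $\tilde{\mathsf m}_k$ to $\mathsf m_{k-1}$. The first move therefore sends $\mathsf m_{k-1}$ to within $2\|\tilde{\mathsf m}_k^-\|$ of $\tilde{\mathsf m}_k$.

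By the second identity, $\mathsf Q_k=\tilde{\mathsf Q}_k$ when the second move is skipped. When it is made, the two have the same image on the space of lines, because $\mathsf P_k$ is the translate of $\mathsf P_{k-1}$ by $\epsilon\int g_k$. So the second move sends $\tilde{\mathsf m}_k$ to within $2\|\mathsf m_k^-\|$ of $\mathsf m_k$.

Markov kernels do not increase total variation. The final law of the coins and $\hat w$ is thus within the first term of (13) of $\mathsf m_K$.

*Step 4: the remaining drift.* By Step 1, $Z[\hat w]$ and $Z[w]$ have the same record. Under $\mathsf m_K$, the coins are Bernoulli and $\hat w$ has conditional law $\mathsf P_K$. On $[0,t]$, its drift differs from $\epsilon f$ by at most $c\epsilon$, and only on the intervals $I_k$ with $k\le K$ inactive. By Lemma 3, their expected total length is at most $c(1+tp^N)$.

The relative entropy between Brownian laws with deterministic drifts is half the squared $L^2$ distance between the drifts. Averaged over the coins, it is at most $c\epsilon^2(1+tp^N)$. Pinsker's inequality [13] gives the second term of (13). ∎

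**Theorem 2.** Under Assumptions 1–4, suppose that (11) holds for some $\Delta\in(0,\delta^*]$ with $\Delta<\delta$. Then for every learner there are a plant in $\Theta$ and an attacker such that, with probability at least $1/2-o(1)$,
$$|\hat U-U|\ge\frac{t^{-1/(N+2)}}{c\sqrt{\log t}} .\tag{16}$$
For $N=\infty$, the numerator is $1$.

*Proof.* We use Le Cam's two-point method [13]. Take an interior point $[A\ B\ D]$ of $\Theta$ and some $\lambda\in\sigma(S)$. Choose $z_0\in\mathbb C^n$, real if $\lambda=0$, with $Cz_0\ne0$. Put $\bar z=\operatorname{Re}(\mathrm e^{\lambda s}z_0)$.

By Assumption 2, there is a real matrix $D_1$ with $D_1v=\dot{\bar z}-A\bar z$, and $D_1v_\lambda$ is a nonzero multiple of $(\lambda I-A)z_0$. By (4), replacing $D$ with $D+\epsilon D_1$ moves $Uv_\lambda$ by at least $\epsilon/c$.

Apply Lemma 4 with $(\mathcal A,\mathcal G)=(A,G)$, $f=G^{-1}D_1v$ and
$$p=\frac{t^{-1/(N+2)}}{2d},\qquad\epsilon=\frac{c_0\,p}{\sqrt{\log t}} .$$
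For a small constant $c_0>0$, the bound (13) tends to zero. Pair the first plant with the attacker of Lemma 4, and the second with the independent outages of Lemma 3.

The two states are $Z[w]$ and $Z[w+\epsilon\int f]$, each plus the response to $Bu+Dv$. That response is the same function of past inputs in both cases. By induction over time intervals of length $\delta$, the learner's input and estimate are the same function of the record and its private randomness. Their two laws are therefore within $o(1)$ in total variation. No estimate is closer than half the separation to both values of $Uv_\lambda$, so (16) holds in one of the two cases. ∎

**Remark 2.** Condition (11) always holds with $N=1$ and a small $\Delta$. Hence $\beta^*\le1/3$ for every $\delta>0$, however large $T$ and $\tau_D$ are. The size of the noise affects only the constants.

### C. The Learning Exponent

**Theorem 3.** Under Assumptions 1–4, the following hold.

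1. If $\delta=0$, then $\beta^*=1/2$.
2. If $0<\delta\le\frac12\min\{\kappa,\delta^*\}$ and $\nu$ is not an integer, then
$$\beta^*=\frac1{2+\lfloor\nu\rfloor}.$$
In the same range of $\delta$, an integer $\nu$ gives $1/(\nu+2)\le\beta^*\le1/(\nu+1)$.
3. If $\eta>2$ and $\kappa>\delta^*$, then
$$\beta^*>0\iff\frac1T+\frac\delta{\tau_D}<1 .$$
Moreover, $\beta^*$ is of exact order $\delta^*-\delta$ as $\delta\uparrow\delta^*$, and for $\delta>\delta^*$ the bound (16) holds with $N=\infty$.

*Proof.* Without attacks, the data from the two plants in Theorem 2 are the same function of $w$ and of $w+\epsilon\int f$, for any $\delta\ge0$. Their relative entropy is at most $c\epsilon^2t$, so $\beta^*\le1/2$ always. With Theorem 1, this proves part 1.

For part 2, Theorem 1 gives the lower bounds on $\beta^*$. At $\Delta=\delta$, we have $\kappa_1>0$ and $\kappa_2=(\eta-1)\delta^*>0$, and the last inequality of (11) reads $N<\nu$. These strict inequalities persist for $\Delta$ slightly below $\delta$. Apply Theorem 2 with $N=\lceil\nu\rceil-1\ge1$.

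For part 3, first let $\delta<\delta^*$. Replacing $\kappa$ by $2\kappa$ only strengthens the attacker, and Theorem 1 then gives $\beta^*\ge(\delta^*-\delta)/c$.

Conversely, every $\Delta\in(0,\delta^*]$ has $\kappa_1\ge\kappa-\delta^*>0$ and $\kappa_2>0$. So (11) holds whenever $(N-1)(\delta^*-\Delta)\le\kappa-\delta^*$. Letting $\Delta\uparrow\delta$ gives $\beta^*\le c(\delta^*-\delta)$ for $0<\delta\le\delta^*$. The constants in both bounds can be taken independent of $\delta$. For $\delta>\delta^*$, take $\Delta=\delta^*$ and $N=\infty$. ∎

**Remark 3.** The threshold in part 3 has the form of the stability condition of [5], with latency in place of the sampling period. Its cause is different. Above it, Lemma 2 still controls the state, and a long-run fraction of at least $1-1/T$ of the trajectory still arrives intact. What is lost is the ability to average out the noise at a polynomial rate.

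### D. An Internal Model Principle

Suppose now that the sensor runs a known filter
$$\dot\chi=A_f\chi+B_fx,\qquad\chi(0)=0,$$
and sends $(x,\chi)$ over the same link. By restricting to the reachable subspace, we may assume that $(A_f,B_f)$ is controllable.

In the spirit of Francis and Wonham [11], we say that the filter *contains an internal model* if, for every $\lambda\in\sigma(S)$, some complex row vector $\psi$ satisfies
$$\psi A_f=\lambda\psi,\qquad\psi B_f=C .$$
Let $\beta_f$ be the exponent of Definition 1 for estimating $U$ from these data.

**Theorem 4.** Under Assumptions 1–4, let $\delta>0$. Then $\beta_f=1/2$ if and only if the filter contains an internal model. If it does not, then $\beta_f\le1/3$, and Theorems 2 and 3 hold with $\beta_f$ in place of $\beta^*$.

*Proof.* Suppose the condition fails at $\lambda$. Then $C$ lies outside the subspace $\{\psi B_f:\psi A_f=\lambda\psi\}$. Choose $z_0$, real if $\lambda=0$, that is annihilated by this subspace and has $Cz_0\ne0$. Then $B_fz_0=(\lambda I-A_f)\chi_0$ for some $\chi_0$. The pair
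$$\mathcal A=\begin{bmatrix}A&0\\B_f&A_f\end{bmatrix},\qquad\mathcal G=\begin{bmatrix}G\\0\end{bmatrix}$$
is controllable by the Popov–Belevitch–Hautus test. For the $f$ of Theorem 2, the equation $\dot z=\mathcal Az+\mathcal Gf$ has the bounded solution $\operatorname{Re}(\mathrm e^{\lambda s}(z_0,\chi_0))$. Lemma 4 therefore applies, and the proof of Theorem 2 is unchanged. Theorem 1 applies by ignoring $\chi$. Remark 2 and Theorem 3 follow as before.

Now suppose the filter contains an internal model. The bound $\beta_f\le1/2$ follows as in Theorem 3. For an interval $[s',s'']\subset[0,t]$ of length at least $t/3$, write
$$\langle g\rangle=\frac1{s''-s'}\int_{s'}^{s''}\mathrm e^{-\lambda s}g(s)\,ds .$$
By (3), $\tilde x=x-Xv$ satisfies $d\tilde x=(A\tilde x+B(u-Uv))\,ds+G\,dw$ and $e=C\tilde x$. Integrate $d(\mathrm e^{-\lambda s}\tilde x)$ and multiply by $C(\lambda I-A)^{-1}$. If the state at both endpoints is $O_P(\sqrt t)$, this gives
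$$\langle e\rangle=H(\lambda)\big(\langle u\rangle-Uv_\lambda\big)+O_P(t^{-1/2}).\tag{17}$$
Doob's maximal inequality allows the endpoints to be random. Since $\frac d{ds}(\mathrm e^{-\lambda s}\psi\chi)=\mathrm e^{-\lambda s}Cx$, the learner can compute $\langle e\rangle$ from the two endpoint samples alone.

Use the scheme of Lemma 2. In the first half of the cycles, take $\bar x=0$ and $\bar u=0$. In the second half, take
$$\bar u=\sqrt{\log t}\sum_{\lambda\in\sigma(S)}\mathrm e^{\lambda s},\qquad\bar x=\sqrt{\log t}\sum_{\lambda\in\sigma(S)}(\lambda I-\hat A)^{-1}\hat B\,\mathrm e^{\lambda s}.$$
On $\mathcal E$, both references meet the hypothesis of Lemma 2.

In each half, average between the instants $r_i$ of its first and last complete cycles. By (7), the endpoint states are $O_P(\log^2t)$ and $\langle u_c\rangle=O_P(1)$. Hence the two halves give $\langle u\rangle_1=O_P(1)$ and $\langle u\rangle_2=\sqrt{\log t}+O_P(1)$. By (17),
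$$\hat H:=\frac{\langle e\rangle_2-\langle e\rangle_1}{\langle u\rangle_2-\langle u\rangle_1}=H(\lambda)+O_P(t^{-1/2}),\qquad\langle u\rangle_1-\frac{\langle e\rangle_1}{\hat H}=Uv_\lambda+O_P(t^{-1/2}).$$
The $v_\lambda$ form a basis, so $U$ is estimated with error $O_P(t^{-1/2})$. ∎

**Remark 4.** The obstruction also limits tracking, even for controllers that form no estimate. Assume the conditions of Theorem 2 and a sensor without an internal model. Take any controller that keeps $x(t)=O_P(\sqrt t)$, and average over $[0,t]$. The two-point argument applies to $\langle u\rangle$ as an estimate of $Uv_\lambda$. By (17), for some $\lambda$, plant and attacker, $|\langle e\rangle|$ obeys the lower bound (16) with probability at least $1/2-o(1)$. This includes controllers whose internal model is on the receiving side of the link.

## IV. Example

Consider the adaptive cruise control model of [1], with transfer function
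$$H(\lambda)=\frac{1+1.5\lambda}{\lambda^2(1+0.45\lambda)} .$$
Keep the sinusoidal part of its exosystem, so that $\sigma(S)=\{\pm\mathrm i\pi/3\}$, and add any nondegenerate noise. Assumptions 1–2 hold on a compact neighborhood of this plant.

As in [1], take $T=2$ and $\tau_D=1$ s, so that $\delta^*=0.5$ s. Table I evaluates Theorem 3 for two choices of the offsets. The first uses the $\kappa$ of [1], with $\eta$ raised from the tabulated value $1$ to meet the requirement $\eta>1$.

**Table I. Learning exponent $\beta^*$**

| Latency $\delta$ [s] | 0 | 0.01 | 0.1 | 0.2 | $\ge0.5$ |
|---|---|---|---|---|---|
| $\eta=1.2$, $\kappa=0.5$ s | 1/2 | 1/4 | 1/4 | 1/4 | not determined |
| $\eta=2.5$, $\kappa=1$ s | 1/2 | 1/6 | 1/7 | 1/8 | 0 |

The two attackers have the same bounds on average frequency and duration. Yet at a latency of 10 ms, accuracy $\epsilon$ requires time $\epsilon^{-4+o(1)}$ against the first and $\epsilon^{-6+o(1)}$ against the second.

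The two-state filter $\dot\chi=S\chi+[1\ 0]^TCx$ contains an internal model. By Theorem 4, it reduces the time needed to learn the steady-state input to $\epsilon^{-2+o(1)}$ at every positive latency.

## V. Conclusion

In this paper, we have shown that under process noise a DoS attacker can mislead the learning of an output regulator without altering any sample. For moderate latency and noninteger $\nu$, a multilevel least-squares algorithm and a causal attack give the exact learning exponent. For $\eta>2$ and $\kappa>\delta^*$, they give the exact threshold for polynomial rates. Among linear sensor filters, precisely those with an internal model restore the attack-free exponent for the steady-state input.

The exact exponent remains open at integer $\nu$ and for $\frac12\min\{\kappa,\delta^*\}<\delta<\delta^*$. So do the threshold for smaller offsets and the question whether any learner is consistent above the threshold.
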